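# Every finite-dimensional quantum reservoir separates asymptotically into conserved memory and echo states

Claude

*Autonomous unpublished manuscript*

## Abstract

The echo state property (ESP) says that a driven system forgets its initial state. A quantum reservoir under a nonstationary input is an arbitrary sequence of quantum channels, and it may forget only in part. We determine the asymptotic structure of every such sequence in finite dimension, without assuming stationarity, contractivity or full-rank states. We prove that (1) in a decomposition of the Hilbert space that depends on time and on the input, every trajectory approaches $\bigoplus_k x_k\otimes\sigma_k(t)$, where the constant matrices $x_k$ hold all that is remembered and the *echo states* $\sigma_k(t)$ are independent of the initial state, and (2) the decomposition can be chosen so that the error probabilities of the conserved part, each defined by a two-time measurement, have a finite sum over all time. This extends the decomposition–separation theorem of Blackwell, Cohn and Sonin from Markov chains to quantum channels. On a finite horizon, the sum of the errors can be made at most a constant times the end-to-end error. The constant necessarily depends on the dimension, but it does not depend on the number of steps. We deduce necessary and sufficient conditions for the ESP and the linear subspace ESP along any given input. We also show that a coherence influx that is not square-summable forces a $d$-level reservoir to have the ESP on a time-dependent space of $2d-1$ observables, and that both the exponent and this dimension are optimal.

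## I. Introduction

Quantum reservoir computing (QRC) [1] feeds a time series into an open quantum system and trains only a classical readout. Training makes sense when the outputs are determined by the input and not by the initial state. This requirement is the echo state property (ESP) [2]. For quantum reservoirs it is usually obtained from a contraction assumption on the whole state space [3, 4].

Kobayashi, Tran and Nakajima observed that this picture is too narrow, and introduced the nonstationary ESP and the subspace ESP [5]. In [6] they showed that, under unitary input encoding, the nonstationary ESP requires a non-unital term in the dynamics, which they call *coherence influx*. They also argued that influx should produce a subspace that forgets. Their subspace result assumes that the encoding respects a fixed invariant splitting and that the dynamics contracts one of its parts. This leaves a basic question. For an arbitrary reservoir and an arbitrary input, which part forgets, and how well is it separated from the part that does not?

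For a constant input, spectral theory gives the answer: the surviving information forms a matrix algebra [7–9]. For stationary ergodic sequences of channels there is a Perron–Frobenius theory under positivity or irreducibility assumptions [10, 11]. For deterministic sequences, Pathirana [12] treats the case of complete forgetting. Kitaev [13] extracts an algebra from a single almost idempotent channel. None of these results describes partial forgetting along an arbitrary sequence.

The classical question has a complete answer, the *decomposition–separation theorem*. Following Kolmogorov [14], Blackwell [15] and Cohn [16] decomposed any finite inhomogeneous Markov chain into moving sets of states, inside each of which the chain forgets. Sonin [17] proved that the sets can be chosen so that the expected number of transitions between them is finite. To our knowledge, no quantum version has been proved.

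We prove one here. Sets of states are replaced by subsystems, since quantum information may survive as well. The result does not follow from the classical theorem, because measuring the reservoir to obtain a Markov chain changes its dynamics. The main difficulty is that influx can drive eigenvalues of the state to zero at unrelated rates. Observables that are almost conserved on the actual state then need not have almost conserved products. We overcome this with symmetric logarithmic derivatives. Their products remain controlled however singular the state is, and their errors are paid for by the loss of quantum Fisher information.

The results are as follows:

- We prove the decomposition–separation theorem for arbitrary sequences of channels in finite dimension (Thm. III.1).
- We prove a finite-horizon form whose constant depends only on the dimension (Thm. III.2).
- We characterize the ESP and the linear subspace ESP along any given input (Cors. III.4 and III.6).
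- We give a sharp condition on the coherence influx that forces partial forgetting (Cor. III.7).

## II. Preliminaries

### A. Echo state property

The reservoir has Hilbert space $\mathcal H=\mathbb C^d$. We fix an input sequence $\{\mathbf u_t\}$ and write $\Phi_t$ for the channel applied at step $t\ge1$. No relation between the $\Phi_t$ is assumed. Put

$$\Phi_{s,t}=\Phi_t\circ\cdots\circ\Phi_{s+1},\qquad \Phi_{s,s}=\mathrm{id}.$$

A *trajectory* started at time $r$ is a sequence $\rho_t=\Phi_{r,t}(\rho)$, $t\ge r$, where $\rho$ is a state. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. For linear maps, $\|\cdot\|$ is the norm induced by the trace norm.

**Definition II.1.** *ESP along an input*

The reservoir has the ESP along the input if $\|\Phi_{s,t}(\rho-\rho')\|_1\to0$ as $t\to\infty$, for all $s$ and all states $\rho,\rho'$.

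An observable $O$ has the ESP along the input if $\operatorname{tr}[O\,\Phi_{s,t}(\rho-\rho')]\to0$ for all $s,\rho,\rho'$.

A *moving readout* is a sequence $\mathcal V_t$ of real spaces of traceless observables, all of the same dimension. It has the ESP along the input if $\operatorname{tr}[O_t\Phi_{s,t}(\rho-\rho')]\to0$ for all $s,\rho,\rho'$ and all bounded sequences $O_t\in\mathcal V_t$.

A shifted input is again an input, so the traditional ESP is the ESP along every input. The subspace ESP for a linear projection, and the subset ESP [5, 6], ask that each measured observable have the ESP.

### B. Pauli transfer matrix

For $d=2^N$, the Pauli transfer matrix of $\Phi_t$ acts on the coherence vector by $\mathbf r\mapsto W_t\mathbf r+\mathbf b_t$. The coherence influx $\mathbf b_t$ [6] is the coherence vector of $\Phi_t(I/d)$. We measure it by

$$|\mathbf b_t|\equiv\|\Phi_t(I/d)-I/d\|_1 .$$

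This is equivalent to its Euclidean norm and makes sense for every $d$. For a fixed internal channel with unitary input encoding, $\mathbf b_t$ is constant.

### C. Frames, codes and leakage

Let $\mathcal A=\bigoplus_kM_{n_k}(\mathbb C)$, with matrix units $E^k_{ij}$.

**Definition II.2.** *Frame and code*

A *frame* is a $*$-homomorphism $\pi:\mathcal A\to M_d(\mathbb C)$, not necessarily unital or injective. It corresponds to an orthogonal decomposition

$$\mathcal H=\mathcal H_0\oplus\bigoplus_k\mathbb C^{n_k}\otimes\mathcal G_k,\qquad \pi(a)=0\oplus\bigoplus_ka_k\otimes I .$$

If $\pi$ is injective and $\sigma_k$ are states on $\mathcal G_k$, the channel

$$\mathcal C(x)=0\oplus\bigoplus_kx_k\otimes\sigma_k,\qquad x\in\mathcal A,$$

is a *code* with frame $\pi$. Every code preserves the trace norm.

**Definition II.3.** *Leakage*

Fix a trajectory, and let $K_j$ be Kraus operators of $\Phi_{s,t}$. For matrices $X,Y$ and frames $\pi,\pi'$, put

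$$D_{s,t}(X,Y)^2=\sum_j\big\|(YK_j-K_jX)\rho_s^{1/2}\big\|_2^2,$$

$$\mathrm{Leak}_{s,t}(\pi,\pi')=\max_{\|a\|\le1}D_{s,t}\big(\pi(a),\pi'(a)\big)^2 .$$

The quantity $D$ is a root-mean-square disturbance in the sense of Ozawa [18]. For projections $P,Q$, Lem. A.1 gives

$$D_{s,t}(P,Q)^2=\operatorname{tr}\big[Q^\perp\Phi_{s,t}(P\rho_sP)\big]+\operatorname{tr}\big[Q\,\Phi_{s,t}(P^\perp\rho_sP^\perp)\big].\tag{1}$$

This is the probability that measurements of $P$ at time $s$ and $Q$ at time $t$ disagree, when the reservoir is otherwise undisturbed. Thus leakage bounds the error probability of every yes–no question about $\mathcal A$, in every basis.

## III. Main results

All proofs are in Appendix C.

### A. Decomposition and separation

**Theorem III.1.** *Quantum decomposition–separation theorem*

Let $\Phi_1,\Phi_2,\dots$ be arbitrary channels on $\mathbb C^d$. There exist an algebra $\mathcal A=\bigoplus_kM_{n_k}(\mathbb C)$, channels $\Lambda_s:M_d(\mathbb C)\to\mathcal A$ for $s\ge0$, a time $t_0$, and, for $t\ge t_0$, codes $\mathcal C_t$ with frames $\pi_t$ and numbers $e_t\downarrow0$, such that the following hold.

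1. **Decomposition.** For every $s\ge0$,
$$\|\Phi_{s,t}-\mathcal C_t\Lambda_s\|\to0\qquad(t\to\infty).$$
2. **Transport.** For $t_0\le s\le t$,
$$\|\Phi_{s,t}\,\mathcal C_s-\mathcal C_t\|^2\le e_s-e_t .$$
3. **Separation.** For every trajectory started at any time $r$, and $\max(r,t_0)\le s\le t$,
$$\mathrm{Leak}_{s,t}(\pi_s,\pi_t)\le2^r(e_s-e_t).$$

Items 1 and 2 determine $\mathcal A$ up to isomorphism, and imply that $\Lambda_s$ is onto for all large $s$.

We call $\mathcal A$ the *memory algebra* of the input, and the states $\sigma_k(t)$ of $\mathcal C_t$ the *echo states*. Item 1 says that every trajectory satisfies

$$\rho_t=0\oplus\bigoplus_kx_k\otimes\sigma_k(t)+o(1),\qquad x=\Lambda_r(\rho_r).$$

The initial state enters only through the constant $x$. Item 3 gives

$$\sum_t\mathrm{Leak}_{t,t+1}(\pi_t,\pi_{t+1})<\infty ,$$

and the same bound holds along every increasing sequence of sampling times.

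Finding $\mathcal A$ is a compactness argument. The substance of the theorem is the summability, which holds however slow the convergence in item 1 is.

For a constant input, $\mathcal A$ is the usual peripheral algebra, and $\dim\mathcal A-1$ counts the eigenvalues of $W$ on the unit circle. For classical channels our construction produces diagonal frames, that is, disjoint moving sets of states. Item 3 is then Sonin's bound on the expected number of transitions.

The separation statement has a uniform finite-horizon form.

**Theorem III.2.** *Converse to the union bound*

For every $d$ there is a constant $C_d$ with the following property. Take any $T\ge1$, any channels $\Phi_1,\dots,\Phi_T$ on $\mathbb C^d$, any initial state, and any two frames $\pi,\pi'$ of an algebra with $\sum_kn_k\le d$. Then there are frames $\pi_0=\pi,\pi_1,\dots,\pi_T=\pi'$ and numbers $e_0\ge\dots\ge e_T=0$ such that

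$$\mathrm{Leak}_{s,t}(\pi_s,\pi_t)\le e_s-e_t\quad(s\le t),\qquad e_0\le C_d\,\mathrm{Leak}_{0,T}(\pi,\pi').$$

In particular,

$$\sum_{t=0}^{T-1}\mathrm{Leak}_{t,t+1}(\pi_t,\pi_{t+1})\le C_d\,\mathrm{Leak}_{0,T}(\pi,\pi').$$

So information that arrives almost intact can be located in an exact subsystem at every intermediate time. All the intermediate errors together are of the order of the final error, whatever the number of steps.

**Remark III.3.** *The dimension cannot be removed*

Any admissible constant satisfies $C_d\ge(d-1)/40$, even for classical channels.

### B. Necessary and sufficient conditions for the ESP

**Corollary III.4.** *Characterization of the ESP*

For any input, the following are equivalent.

1. The reservoir has the ESP along the input.
2. $\mathcal A=\mathbb C$.
3. For every trajectory and all projections $P_t$ such that $\operatorname{tr}(\rho_tP_t)$ converges to a point of $(0,1)$,
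$$\sup_{t_1<t_2<\cdots}\ \sum_iD_{t_i,t_{i+1}}(P_{t_i},P_{t_{i+1}})^2=\infty .$$

Thus the only obstruction to the ESP is a moving bit with finite total error probability.

**Remark III.5.** *Consecutive times are not enough*

Let a qubit be completely dephased at the times $4^m$, alternately in the $Z$ and $X$ bases, and left alone otherwise. It has the ESP. Take $\rho_t=I/2$, and let a rank-one $P_t$ rotate uniformly from each basis to the next between these times. The $m$th interval contributes $O(4^{-m})$ to $\sum_tD_{t,t+1}(P_t,P_{t+1})^2$, so this sum is finite. This Zeno effect is why our theorems control all pairs of times.

**Corollary III.6.** *Characterization of the subspace ESP*

For any input, the following hold.

1. An observable $O$ has the ESP along the input if and only if there are scalars $c_t$ with
$$\|\mathcal C_t^{*}(O)-c_t1\|\to0,\tag{2}$$
where $\mathcal C_t^*$ is the adjoint map. In that case $\operatorname{tr}(O\rho_t)-c_t\to0$ for every trajectory.
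2. The largest dimension of a moving readout with the ESP along the input is $d^2-\sum_kn_k^2$.

Eq. (2) is an asymptotic Knill–Laflamme condition [19]: the observable must be unable to tell code states apart.

The nonstationary ESP of [5, 6] divides the output difference by a windowed standard deviation of the output. That deviation is bounded, so Eq. (2) is necessary for the nonstationary version too. It is sufficient whenever the windowed variance of $c_t$ stays bounded away from zero.

### C. Role of coherence influx

**Corollary III.7.** *Coherence influx and echo states*

For any input, the following hold.

1. If $\sum_t|\mathbf b_t|<\infty$, then $\mathcal H_0(t)=0$ for large $t$, and every echo state becomes maximally mixed:
$$\big\|\sigma_k(t)-I/\dim\mathcal G_k(t)\big\|_1\to0 .$$
2. If $\sum_t|\mathbf b_t|^2=\infty$, then $\sum_kn_k\le d-1$. Consequently some moving readout of dimension $2d-1$ has the ESP along the input.

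Item 1 shows that without influx the echo states carry no signal, even when the subsystems are allowed to move. Item 2 applies to every fixed non-unital channel, under every unitary encoding and every input. It confirms the expectation of [6] that influx creates a forgetting subspace, provided that the subspace may depend on time and on the input.

**Remark III.8.** *Optimality*

The number $2d-1$ cannot be increased. The exponent 2 cannot be lowered, either in Cor. III.7(2) or in Thm. III.1(2).

## IV. Conclusions

Along any input, a finite-dimensional quantum reservoir splits asymptotically into a conserved algebra and echo states, with finite total leakage. The memory algebra takes the place of the peripheral spectrum when the dynamics is nonstationary. It decides the ESP, its codes decide which observables forget, and a coherence influx that is not square-summable limits its size.

The results have three limitations. The frames depend on the input sequence, so a fixed readout must be tested by Eq. (2). No convergence rate is given, so we do not decide the nonstationary ESP when the output variance itself tends to zero. Finally, our constant $C_d$ is far larger than the lower bound in Rem. III.3, and its true growth remains open.

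## Appendix A: Properties of the leakage

For a trajectory, write $\|X\|_t=\|X\rho_t^{1/2}\|_2$ for the seminorm at time $t$. The subscripts 1 and 2 always refer to the trace and Hilbert–Schmidt norms.

**Lemma A.1.** *Basic identities*

Let $s\le t$, $D=D_{s,t}$ and $\Phi=\Phi_{s,t}$.

1. $D(X,Y)^2=\|X\|_s^2+\|Y\|_t^2-2\operatorname{Re}\operatorname{tr}[Y^\dagger\Phi(X\rho_s)]$.
2. The sum defining $D^2$ is linear and monotone in $\rho_s$, and linear and monotone in $\Phi$ for the completely positive order.
3. $D$ is a seminorm in the pair $(X,Y)$, and $\big|\|X\|_s-\|Y\|_t\big|\le D(X,Y)\le\|X\|_s+\|Y\|_t$.
4. $\|\Phi(X\rho_sY^\dagger)-X'\rho_tY'^\dagger\|_1\le D(X,X')\|Y\|_s+\|X'\|_t\,D(Y,Y')$.
5. Eq. (1) holds.

*Proof.* For any completely positive $\Phi$, expanding the sum gives

$$\operatorname{tr}\Phi(X\rho_sX^\dagger)+\operatorname{tr}[Y^\dagger Y\Phi(\rho_s)]-2\operatorname{Re}\operatorname{tr}[Y^\dagger\Phi(X\rho_s)].$$

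This is nonnegative and linear in each of $\rho_s$ and $\Phi$, which proves 1 and 2.

The number $D(X,Y)$ is the Hilbert–Schmidt distance between the tuples $(K_jX\rho_s^{1/2})_j$ and $(YK_j\rho_s^{1/2})_j$. Their norms are $\|X\|_s$ and $\|Y\|_t$, which proves 3. Item 4 follows by applying $\|\sum_jA_jB_j^\dagger\|_1^2\le\sum_j\|A_j\|_2^2\sum_j\|B_j\|_2^2$ to these tuples and their differences.

For 5, write $QK-KP=QKP^\perp-Q^\perp KP$. The two terms have orthogonal ranges. ∎

We use one external structure theorem.

**Lemma A.2.** *Fixed points of a channel [7, 8]*

The set of fixed points of a channel on $M_d(\mathbb C)$ is the range of a code.

## Appendix B: Preparation for the proof of theorems

Fix a trajectory on a finite or infinite interval of times, whose first time we label 0. Let $\sum_kn_k\le d+1$.

In a *sequence* $X=(X_t)$, the matrix $X_t$ acts on the support of $\rho_t$ and is extended by zero. The identity, inverses and functions of $X_t$ are taken on that support. We abbreviate $D_{s,t}(X_s,X_t)$ to $D_{s,t}(X)$. Kraus operators map the support of $\rho_s$ into that of $\rho_t$, so $D_{s,t}(1)=0$. Put

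$$[X]_t=\max\big\{\|X\|,\ \|\rho_t^{-1/2}X\rho_t^{1/2}\|\big\}.$$

This norm is submultiplicative, and

$$\|XZ\|_t\le\|X\|\,\|Z\|_t,\qquad\|ZX\|_t\le\|Z\|_t\,[X]_t .\tag{B1}$$

**Definition B.1.** *Tame sequence*

A *budget* is a nonincreasing sequence of finite numbers $F_t\ge0$. A sequence $X$ is *tame* for $F$, with constant $M$, if both $Y=X$ and $Y=X^\dagger$ satisfy

$$[Y_t]_t\le M,\qquad D_{s,t}(Y)\le M\sqrt{F_s-F_t}\qquad\text{for all }s\le t .$$

A tame sequence stays tame when another budget is added to $F$. In this appendix, $C$ denotes constants that depend only on $d$ and on the constants $M$ in the hypotheses. The auxiliary smooth functions will come from a finite list that depends only on $d$.

**Lemma B.2.** *Calculus of tame sequences*

Linear combinations, adjoints and products of tame sequences are tame. If $X$ is Hermitian and tame and $f:\mathbb R\to\mathbb R$ is smooth, then $f(X)$ is tame. The new constants depend only on the old ones, the coefficients, $d$ and $f$.

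*Proof.* The identity

$$X_tY_tK-KX_sY_s=X_t(Y_tK-KY_s)+(X_tK-KX_s)Y_s$$

and Eq. (B1) give

$$D_{s,t}(XY)\le\|X_t\|\,D_{s,t}(Y)+[Y_s]_s\,D_{s,t}(X).\tag{B2}$$

This proves the claim for products. The claims for linear combinations and adjoints are immediate.

Now fix $s\le t$. The spectra of $X_s$ and $X_t$ together contain at most $2d$ points, all in $[-M,M]$. Let $p$ be the polynomial of degree less than $2d$ given by Newton interpolation of $f$ at these points. Divided differences are bounded by derivatives of $f$ on $[-M,M]$, so the coefficients of $p$ are bounded independently of $s$ and $t$. Since $f(X_s)=p(X_s)$ and $f(X_t)=p(X_t)$, submultiplicativity and Eq. (B2) give the required bounds. ∎

The next lemma supplies tame sequences. Its identity (B3), which equates lost Fisher information with a mean-square error, is known; see [20]. What makes it useful here is the accompanying bound on $[\,\cdot\,]_t$.

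**Lemma B.3.** *Symmetric logarithmic derivatives are tame*

Let $\delta$ be a real-linear map from the Hermitian part of $\mathcal A$ to Hermitian matrices, with $\delta(1)=\rho_0$ and $\pm\delta(a)\le M\|a\|\rho_0$. Define $x_t(a)$ on the support of $\rho_t$ by

$$x_t(a)\rho_t+\rho_tx_t(a)=2\,\Phi_{0,t}(\delta(a)),$$

and put $J_t(a)=\|x_t(a)\|_t^2$. For Hermitian $a$, every Hermitian $Y$ on $\mathcal H$, and $s\le t$,

$$D_{s,t}(x_s(a),Y)^2=J_s(a)-J_t(a)+\|Y-x_t(a)\|_t^2 .\tag{B3}$$

Extend $x_t$ complex-linearly. Then $x_t$ is unital and preserves adjoints. For $\|a\|\le1$, the sequence $x(a)$ is tame with constant $C$ for the budget

$$F_t=\sum_{h}\big(J_t(h)-\inf_rJ_r(h)\big),$$

where $h$ runs over a fixed Hermitian basis of $\mathcal A$.

*Proof.* Let $a$ be Hermitian with $\|a\|\le1$, and put $\delta_t=\Phi_{0,t}(\delta(a))$. Positivity of the channel gives $\pm\delta_t\le M\rho_t$. Thus $\delta_t$ lives on the support of $\rho_t$. In an eigenbasis of $\rho_t$ with eigenvalues $p_i>0$,

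$$|(\delta_t)_{ij}|\le M\sqrt{p_ip_j},\qquad x_t(a)_{ij}=\frac{2(\delta_t)_{ij}}{p_i+p_j}.$$

The entries of $x_t(a)$ and of $\rho_t^{-1/2}x_t(a)\rho_t^{1/2}$ therefore have modulus at most $2M$. Hence $[x_t(a)]_t\le2dM$.

For Hermitian $Y$,

$$\operatorname{Re}\operatorname{tr}[Y\Phi_{s,t}(x_s(a)\rho_s)]=\operatorname{tr}(Y\delta_t)=\operatorname{Re}\operatorname{tr}[Yx_t(a)\rho_t].$$

Lem. A.1(1) now gives Eq. (B3). Taking $Y=x_t(a)$ yields $D_{s,t}(x(a))^2=J_s(a)-J_t(a)$. So $F$ is a budget, and tameness follows by expanding $a$ in the basis. ∎

We next round a tame sequence to exact projections. A fixed threshold will not do, because eigenvalues may hover near it. The idea of a moving barrier is Sonin's [17]. We give a direct construction that needs no underlying classical process.

Divide $[1/8,1/4]$ into $4^d$ consecutive closed intervals $I_j$ of equal length $\ell$. Fix smooth functions $f_j,g_j$ with values in $[0,1]$ such that:

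- $f_j=1$ to the left of $I_j$, and $f_j=0$ to the right of $I_j$;
- $g_j=1$ on $I_j$, and $g_j=0$ at distance at least $\ell/3$ from $I_j$.

**Lemma B.4.** *Moving barrier*

Let $X$ be Hermitian and tame for $F$. There are indices $j(t)$ and a budget $R$ with

$$R_0\le C\Big(F_0+\sum_j\|g_j(X_0)\|_0^2\Big)$$

such that $X_t$ has no eigenvalue in $I_{j(t)}$, and the projections $Q_t=f_{j(t)}(X_t)$ are tame for $F+R$ with constant $C$.

*Proof.* For a set $B$ of indices, put $m_B(t)=\sum_{j\in B}\|g_j(X_t)\|_t^2$. By Lems. B.2 and A.1(3),

$$m_B(t)\le2m_B(s)+C(F_s-F_t)\qquad(s\le t).\tag{B4}$$

Call $j$ *occupied* at time $t$ if $g_j(X_t)\ne0$. Call $B$ *empty* if it has no occupied index; then $m_B(t)=0$. Each eigenvalue occupies at most two indices, so at most $2d$ indices are occupied.

*Choice of $j(t)$.* Split the index set repeatedly into left and right halves. This gives a binary tree of blocks, of depth $2d$. Each block with more than one element carries a pointer to one of its halves. At time 0 it points to an empty half if there is one. Later it switches exactly when its current half is nonempty and the other half is empty. Let $j(t)$ be the leaf reached by following the pointers from the root at time $t$.

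At every time, either the indicated half is empty or both halves are nonempty. Each step down the tree therefore reaches an empty block or lowers the number of occupied indices. After $2d$ steps none is left. Hence $g_{j(t)}(X_t)=0$, the interval $I_{j(t)}$ contains no eigenvalue, and $Q_t$ is a projection.

*The budget.* When the pointer of $B$ switches at time $r$, charge $m_B(r)$. Only the abandoned half contributes to this charge. If the previous switch of $B$ was at time $r'$, that half was empty at $r'$. By Eq. (B4), the charge is at most $C(F_{r'}-F_r)$. The first charge of $B$ is at most $2m_B(0)+CF_0$.

Let $R_t$ be the sum of all charges made after time $t$. The bounds for each block telescope, and there are fewer than $4^d$ pointers. This gives the bound on $R_0$.

*Tameness.* Lem. B.2 bounds $[Q_t]_t$. Let $s<t$, $j=j(s)$ and $j'=j(t)$. Then

$$D_{s,t}(Q)\le D_{s,t}(f_j(X))+\|(f_j-f_{j'})(X_t)\|_t .$$

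The first term is at most $C\sqrt{F_s-F_t}$. If $j\neq j'$, let $B$ be the smallest block containing both. Its pointer switched at some time $r\in(s,t]$. Since $(f_j-f_{j'})^2\le\sum_{i\in B}g_i^2$, the square of the second term is at most

$$m_B(t)\le2m_B(r)+C(F_r-F_t)\le2(R_s-R_t)+C(F_s-F_t).$$

This proves the lemma. ∎

The last preparatory step follows the usual method for correcting approximate matrix units [21], with every operation kept tame.

**Proposition B.5.** *Rounding to frames*

Let $x_t$ be unital, adjoint-preserving linear maps on $\mathcal A$. Suppose that $x(a)$ is tame for $F$ with constant $M$ whenever $\|a\|\le1$. Put

$$\nu_t=\max_{\|a\|,\|b\|\le1}\|x_t(a)x_t(b)-x_t(ab)\|_t .$$

Then there are frames $\pi_t$ and a budget $F'$ with $F'_0\le C(F_0+\nu_0^2)$ such that, for $\|a\|\le1$, the sequence $(\pi_t(a))$ is tame for $F'$ with constant $C$, and

$$\|\pi_t(a)-x_t(a)\|_t\le C\nu_t .$$

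*Proof.* Say that a tame sequence $X$ *represents* $a\in\mathcal A$ if $\|X_t-x_t(a)\|_t$ and $\|X_t^\dagger-x_t(a^\dagger)\|_t$ are at most $C\nu_t$ for all $t$.

If $X$ and $Y$ represent $a$ and $b$, then $XY$ represents $ab$. This follows from Eq. (B1) and

$$XY-x(ab)=X\big(Y-x(b)\big)+\big(X-x(a)\big)x(b)+\big(x(a)x(b)-x(ab)\big).$$

If $X$ and $a$ are Hermitian and $f$ is smooth, then $f(X)$ represents $f(a)$. To see this, interpolate $f$ on the spectra of $X_t$ and $a$, as in Lem. B.2.

*Step 1: orthogonal ranges.* Number the pairs $(k,i)$ by distinct integers $\alpha(k,i)\in\{1,\dots,d+1\}$, and put $A=x\big(\sum_{k,i}\alpha(k,i)E^k_{ii}\big)$. Take smooth real functions $\chi_{ki}$ with disjoint supports and $\chi_{ki}(\alpha(k,i))=1$. Then

$$y_{ki}=\chi_{ki}(A)\,x(E^k_{i1})$$

represents $E^k_{i1}$. Moreover $y_{ki}^\dagger y_{lj}=0$ exactly when $(k,i)\ne(l,j)$ is assumed.

*Step 2: a common domain.* The sequence

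$$B_k=\sum_i(1-y_{ki}^\dagger y_{ki})^2$$

represents $n_k(1-E^k_{11})$, whose spectrum lies in $\{0,n_k\}$. So every $g_j(B_k)$ represents 0, and every $f_j(B_k)$ represents $E^k_{11}$.

Apply Lem. B.4 to each $B_k$, and add the resulting budgets to $F$. This gives $F'$ with $F'_0\le C(F_0+\nu_0^2)$. It also gives projections $Q_k$ that are tame for $F'$, represent $E^k_{11}$, and satisfy $Q_kB_kQ_k\le Q_k/4$. In particular, at every time,

$$\|(1-y_{ki}^\dagger y_{ki})Q_k\|\le\tfrac12 .$$

*Step 3: partial isometries.* The sequence

$$Z_{ki}=Q_ky_{ki}^\dagger y_{ki}Q_k+1-Q_k$$

commutes with $Q_k$, has spectrum in $[1/2,3/2]$, and represents 1. Choose a smooth function equal to $z^{-1/2}$ on this interval. It follows that

$$v_{ki}=y_{ki}Q_kZ_{ki}^{-1/2}$$

is tame and represents $E^k_{i1}$. At every time, $v_{ki}^\dagger v_{lj}=\delta_{kl}\delta_{ij}Q_k$ and $v_{ki}Q_k=v_{ki}$.

The products $v_{ki}v_{kj}^\dagger$ therefore satisfy the relations of matrix units exactly. They are tame and represent $E^k_{ij}$. Let $\pi_t(E^k_{ij})$ be their values at time $t$. ∎

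## Appendix C: Proofs of theorems

### 1. Proof of Thm. III.1

In Steps 1–4 we assume that $\rho_t=\Phi_{0,t}(I/d)$ is invertible for every $t$. We prove items 1 and 2, and the leakage bound for this one trajectory. Step 5 treats the general case. In this proof, constants may depend on the sequence of channels.

*Step 1: the algebra.* We use the limit-idempotent argument known for stochastic matrices [22]. By compactness and a diagonal argument, there is an infinite set $\mathcal T$ of times along which $\Phi_{s,t}$ converges to a channel $\Gamma_s$ for every $s$. After thinning $\mathcal T$, the channels $\Gamma_t$ also converge along $\mathcal T$, to a channel $\Pi$.

From $\Gamma_s=\Gamma_t\Phi_{s,t}$ we get $\Gamma_s=\Pi\Gamma_s$, and then $\Pi=\Pi^2$. By Lem. A.2, the range of $\Pi$ is the range of a code $\mathcal C$, with an algebra $\mathcal A$ and a frame $\pi$. Hence $\Gamma_s=\mathcal C\Lambda_s$, where the channel $\Lambda_s$ is obtained by tracing out the spaces $\mathcal G_k$.

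Rank is lower semicontinuous, so $\Lambda_{t_0}$ is onto for some $t_0\in\mathcal T$. Put $\tau=\Lambda_{t_0}(\rho_{t_0})$. Since $\rho_{t_0}$ is invertible, every Hermitian element of $\mathcal A$ lies between two multiples of $\tau$. Thus $\tau$ is invertible.

*Step 2: the frames.* Choose Hermitian $\delta(a)$, linearly in Hermitian $a$, such that

$$\delta(1)=\rho_{t_0},\qquad\Lambda_{t_0}(\delta(a))=\tfrac12(a\tau+\tau a).$$

Since $\rho_{t_0}$ is invertible, Lem. B.3 applies from time $t_0$ with some $M$. It gives maps $x_t$. Along $\mathcal T$,

$$\rho_t\to\mathcal C(\tau),\qquad2\Phi_{t_0,t}(\delta(a))\to\pi(a)\mathcal C(\tau)+\mathcal C(\tau)\pi(a).$$

So the bounded Hermitian matrices $Z_t=x_t(a)-\pi(a)$ satisfy $Z_t\rho_t+\rho_tZ_t\to0$ along $\mathcal T$. Multiplying by $Z_t$ and taking the trace gives $\|x_t(a)-\pi(a)\|_t\to0$ along $\mathcal T$. By linearity this holds for all $a\in\mathcal A$. Now

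$$x_t(a)x_t(b)-x_t(ab)=\big(x_t(a)-\pi(a)\big)x_t(b)+\pi(a)\big(x_t(b)-\pi(b)\big)+\big(\pi(ab)-x_t(ab)\big),$$

so Eq. (B1) gives $\nu_t\to0$ along $\mathcal T$.

Prop. B.5 yields frames $\pi_t$ and a budget $F'$ such that

$$\mathrm{Leak}_{s,t}(\pi_s,\pi_t)\le C(F'_s-F'_t)\qquad(t_0\le s\le t),\tag{C1}$$

and $\|\pi_t(a)-\pi(a)\|_t\to0$ along $\mathcal T$.

*Step 3: the echo states.* Define linear maps on $\mathcal A$ by

$$\hat{\mathcal C}_t(E^k_{ij})=\sum_l\pi_t(E^k_{il})\,\rho_t\,\pi_t(E^k_{jl})^\dagger .$$

In the frame $\pi_t$, the right side is $E^k_{ij}\otimes\hat\sigma_k(t)$. Here $\hat\sigma_k(t)$ is the partial trace over $\mathbb C^{n_k}$ of the $k$th diagonal block of $\rho_t$. Lem. A.1(4) and Eq. (C1) give

$$\|\Phi_{s,t}\hat{\mathcal C}_s-\hat{\mathcal C}_t\|\le C\sqrt{F'_s-F'_t}.$$

Put $p_k(t)=\operatorname{tr}\hat\sigma_k(t)$. Taking traces gives $|p_k(s)-p_k(t)|\le C\sqrt{F'_s-F'_t}$, so $p_k(t)$ converges. Along $\mathcal T$,

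$$\hat{\mathcal C}_t(E^k_{ij})\to\sum_l\pi(E^k_{il})\,\mathcal C(\tau)\,\pi(E^k_{lj})=\operatorname{tr}(\tau_k)\,\mathcal C(E^k_{ij}).$$

Hence $p_k(t)\to\operatorname{tr}\tau_k>0$.

Increase $t_0$ so that $p_k(t)\ge\frac12\operatorname{tr}\tau_k$ for all $k$ and $t\ge t_0$. Then $\pi_t$ is injective. The states $\sigma_k(t)=\hat\sigma_k(t)/p_k(t)$ define codes $\mathcal C_t$, and $\mathcal C_t\to\mathcal C$ along $\mathcal T$. The bounds just proved give item 2, with $e_t=C(F'_t-\lim_rF'_r)$.

*Step 4: decomposition.* For $r\in\mathcal T$ and $\max(s,t_0)\le r\le t$,

$$\|\Phi_{s,t}-\mathcal C_t\Lambda_s\|\le\|\Phi_{s,r}-\mathcal C_r\Lambda_s\|+\|\Phi_{r,t}\mathcal C_r-\mathcal C_t\|.$$

The first term tends to zero as $r\to\infty$ in $\mathcal T$. The second is at most $\sqrt{e_r}$. This proves item 1.

*Step 5: arbitrary channels and trajectories.* Put

$$\tilde\Phi_t(X)=(1-2^{-t-1})\Phi_t(X)+2^{-t-1}\operatorname{tr}(X)\,I/d .$$

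Steps 1–4 apply to these channels. They give $\mathcal A,\pi_t,\mathcal C_t,\tilde\Lambda_s$ and $\tilde e_t$, with reference trajectory $\tilde\rho_t$. We have

$$\|\tilde\Phi_{s,t}-\Phi_{s,t}\|\le2^{-s}-2^{-t},\qquad\Phi_{s,t}\le2\tilde\Phi_{s,t},$$

the second in the completely positive order. The first bound gives item 2 for $\Phi$, with $e_t=C(\tilde e_t+2^{-t})$.

Every state $\rho$ satisfies $\rho\le2^{r+1}d\,\tilde\rho_r$. Therefore $\Phi_{r,s}(\rho)\le2^{r+2}d\,\tilde\rho_s$. By Lem. A.1(2), the leakage of this trajectory under $\Phi$ is at most $2^{r+3}d$ times that of $\tilde\rho$ under $\tilde\Phi$. After enlarging $C$, item 3 follows from Eq. (C1).

For $r\ge s$,

$$\limsup_{t\to\infty}\|\Phi_{s,t}-\mathcal C_t\tilde\Lambda_r\Phi_{s,r}\|\le2^{-r}.$$

Codes are isometries, so the channels $\tilde\Lambda_r\Phi_{s,r}$ form a Cauchy sequence in $r$. Their limit $\Lambda_s$ satisfies item 1.

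*Step 6: surjectivity and uniqueness.* Since codes are isometries, items 1 and 2 imply

$$\Lambda_r=\Lambda_s\Phi_{r,s}\quad(r\le s),\qquad\|\Lambda_s\mathcal C_s-\mathrm{id}\|\le\sqrt{e_s}.\tag{C2}$$

So $\Lambda_s$ is onto for large $s$.

Suppose that $\mathcal A',\mathcal C'_t,\Lambda'_s$ also satisfy items 1 and 2. Let $U$ and $U'$ be limit points of $\Lambda_s\mathcal C'_s$ and $\Lambda'_s\mathcal C_s$. Item 1 and Eq. (C2) give $\Lambda_r=U\Lambda'_r$ and $\Lambda'_r=U'\Lambda_r$ for all $r$. By surjectivity, $U$ and $U'$ are mutually inverse channels. Applying the Schwarz inequality to their adjoints in succession forces $U^*(a^\dagger a)=U^*(a)^\dagger U^*(a)$. Thus $U^*$ is a $*$-isomorphism. ∎

### 2. Proof of Thm. III.2

Let $\varepsilon=\mathrm{Leak}_{0,T}(\pi,\pi')$. All constants here depend only on $d$.

*Reduction to unital frames.* Replace $\mathcal A$ by $\mathcal A\oplus\mathbb C$, and send $(a,z)$ to $\pi(a)+z(I-\pi(1))$. Do the same for $\pi'$. Since $D_{0,T}(I,I)=0$, the leakage is now at most $4\varepsilon$. At the end we restrict the frames to the original algebra.

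*Reduction to a commuting state.* Let $\mathcal U$ be the finite group of signed permutation matrices in $\mathcal A$. It spans $\mathcal A$, so

$$\bar\rho=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\pi(u)\rho_0\pi(u)^\dagger$$

commutes with $\pi(\mathcal A)$. For a Kraus operator $K$ of $\Phi_{0,T}$, put $\partial(a)=\pi'(a)K-K\pi(a)$. Then

$$\partial(a)\pi(u)=\partial(au)-\pi'(a)\partial(u).$$

Hence the end-to-end leakage for $\bar\rho$ is at most $16\varepsilon$. Also $\rho_0\le|\mathcal U|\bar\rho$, and this order persists along the trajectories. By Lem. A.1(2), we may assume that $\rho_0=\bar\rho$.

*Interpolation.* Apply Lem. B.3 with $\delta(a)=\pi(a)\rho_0$ and $M=1$. Then $x_0$ is the restriction of $\pi$ to the support of $\rho_0$, so $\nu_0=0$. Eq. (B3) with $Y=\pi'(a)$ gives

$$F_0\le C\varepsilon,\qquad\|\pi'(a)-x_T(a)\|_T^2\le C\varepsilon\quad(\|a\|\le1).$$

The sequence $x(a)x(b)-x(ab)$ is tame and vanishes at time 0. By Lem. A.1(3), $\nu_T^2\le C\varepsilon$.

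Prop. B.5 gives frames $\hat\pi_t$ with $\mathrm{Leak}_{s,t}(\hat\pi_s,\hat\pi_t)\le C(F'_s-F'_t)$ and $F'_0\le C\varepsilon$. For $\|a\|\le1$ they satisfy

$$\|\hat\pi_0(a)-\pi(a)\|_0=0,\qquad\|\hat\pi_T(a)-\pi'(a)\|_T^2\le C\varepsilon .$$

Replace $\hat\pi_0$ by $\pi$ and $\hat\pi_T$ by $\pi'$. By Lem. A.1(3), the theorem holds with $e_T=0$ and $e_t=C(F'_t+\varepsilon)$ for $t<T$. ∎

### 3. Proof of Rem. III.3

Let $m=d-1\ge1$, $T=m^2$ and $\kappa=1/(8m^2)$. Consider the stationary reversible chain $Z_t$ on $\{0,\dots,m\}$ defined as follows. Each interior site has mass $\mu_i=4\kappa$, and the two ends share the rest equally. The flow $\mu_ip(j|i)$ equals $\kappa$ when $|i-j|=1$, and all remaining mass stays in place.

Use the channel with Kraus operators $\sqrt{p(j|i)}\,|j\rangle\langle i|$ and the state $\operatorname{diag}\mu$. Take $\mathcal A=\mathbb C$ and $\pi(1)=\pi'(1)=|0\rangle\langle0|$.

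By reversibility and the inequality $1-\lambda^T\le T(1-\lambda)$ on $[-1,1]$,

$$\mathbb E(Z_T-Z_0)^2\le T\,\mathbb E(Z_1-Z_0)^2=2\kappa mT .$$

So the chain goes from one end to the other with probability at most $2\kappa m$. It starts or finishes in the interior with probability at most $8\kappa m$. Hence $\mathrm{Leak}_{0,T}\le10\kappa m$.

Let $P_t$ be any interpolating projections, and put $S_t=\{i:(P_t)_{ii}>1/2\}$. Keeping only column $i$ of the term $(i,j)$ in Def. II.3 gives

$$D_{t,t+1}(P_t,P_{t+1})^2\ge\sum_{i,j}\mu_ip(j|i)\big[(x_i-y_j)^2+y_j(1-y_j)\big],$$

where $x_i=(P_t)_{ii}$ and $y_j=(P_{t+1})_{jj}$. Say that $(i,j)$ is *cut* if exactly one of $i\in S_t$ and $j\in S_{t+1}$ holds. For a cut pair the bracket is at least $1/4$.

If every $S_t$ is nonempty and proper, each step cuts a flow of at least $\kappa$. Otherwise an end site changes sides at some step, which cuts a flow of at least $1/4\ge\kappa T$. In both cases the total leakage is at least $\kappa m^2/4$. Thus $C_d\ge m/40$. ∎

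### 4. Proof of Cor. III.4

By Thm. III.1(1), $\|\Phi_{s,t}(\rho-\rho')\|_1\to\|\Lambda_s(\rho-\rho')\|_1$. Since $\Lambda_s$ is onto for large $s$, statements 1 and 2 are equivalent.

Suppose that $\mathcal A\ne\mathbb C$, so that $n=\sum_kn_k\ge2$. Start a trajectory at a large time $r$ from $\mathcal C_r(1/n)$, and put $P_t=\pi_t(E^1_{11})$. By Thm. III.1(1) and Eq. (C2), $\operatorname{tr}(\rho_tP_t)$ converges to a number within $\sqrt{e_r}$ of $1/n$. By Thm. III.1(3), statement 3 fails.

Conversely, suppose that statement 3 fails for some $\rho_t$ and $P_t$. Then $\sup_{t\ge s}D_{s,t}(P_s,P_t)\to0$ as $s\to\infty$. Otherwise infinitely many disjoint intervals would each contribute a fixed amount to the sum. Fix a large $s$, and normalize $P_s\rho_sP_s$ and $P_s^\perp\rho_sP_s^\perp$ to states. By Eq. (1), the expectations of $P_t$ on their trajectories differ by at least $1/2$ for all $t\ge s$. So statement 1 fails. ∎

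### 5. Proof of Cor. III.6

By Thm. III.1(1),

$$\operatorname{tr}[O\,\Phi_{s,t}(\rho)]-\operatorname{tr}[\mathcal C_t^*(O)\Lambda_s(\rho)]\to0 .$$

For large $s$, the differences $\Lambda_s(\rho-\rho')$ span the space $\mathcal A_0$ of traceless Hermitian elements of $\mathcal A$. Its annihilator consists of the scalars. This proves statement 1.

The space $\mathcal C_t(\mathcal A_0)$ has dimension $\dim\mathcal A-1$. Its orthogonal complement among traceless observables has dimension $d^2-\dim\mathcal A$. This complement has the ESP by Thm. III.1(1).

A moving readout of larger dimension contains some $O_t=\mathcal C_t(z_t)$ with $z_t\in\mathcal A_0$ and $\|z_t\|_1=1$. Pass to a subsequence along which $z_t\to z$. For a large $s$, write $z=c\,\Lambda_s(\rho-\rho')$ with $c>0$. Along the subsequence,

$$c\operatorname{tr}[O_t\Phi_{s,t}(\rho-\rho')]=\operatorname{tr}(O_t^2)+o(1)\ge1/d+o(1).$$

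So this readout does not have the ESP. ∎

### 6. Proof of Cor. III.7

1. Telescoping gives $\|\Phi_{s,t}(I/d)-I/d\|_1\le\sum_{r>s}|\mathbf b_r|$. By Thm. III.1(1), there are therefore states $z(t)\in\mathcal A$ with $\|\mathcal C_t(z(t))-I/d\|_1\to0$. This distance is at least $1/d$ whenever $\mathcal H_0(t)\ne0$, so $\mathcal H_0(t)=0$ for large $t$. Compressing to block $k$ and tracing out $\mathbb C^{n_k}$ gives
$$\big\|\operatorname{tr}(z_k(t))\,\sigma_k(t)-(n_k/d)\,I_{\mathcal G_k(t)}\big\|_1\to0 .$$
Normalizing proves the claim.

2. Suppose that $\sum_kn_k=d$. Then $\mathcal C_t(1)=I$. Applying Thm. III.1(2) to the state $1/d$ gives $|\mathbf b_t|^2\le e_{t-1}-e_t$ for $t>t_0$, which is summable. This contradicts the hypothesis, so $\sum_kn_k\le d-1$. Hence $d^2-\sum_kn_k^2\ge2d-1$, and Cor. III.6(2) applies. ∎

### 7. Proof of Rem. III.8

On the basis $|1\rangle,\dots,|d\rangle$, take the constant channel with Kraus operators $I-|d\rangle\langle d|$ and $|1\rangle\langle d|$. It is non-unital and idempotent, with $\mathcal A=M_{d-1}(\mathbb C)$. By Cor. III.6(2), the largest moving readout with the ESP has dimension exactly $2d-1$.

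For the exponent, take $d=2$ and any square-summable sequence $\theta_t\in(0,\pi/4)$. Put

$$\Phi_t(\rho)=\langle0|\rho|0\rangle\,|0\rangle\langle0|+\langle1|\rho|1\rangle\,|\phi_t\rangle\langle\phi_t|,\qquad|\phi_t\rangle=\sin\theta_t|0\rangle+\cos\theta_t|1\rangle .$$

Then $|\mathbf b_t|=\sin\theta_t$. The state $|0\rangle$ is fixed, while $|1\rangle$ survives with probability $\prod_t\cos^2\theta_t>0$. So the ESP fails and $\sum_kn_k=2=d$. Every code for this algebra maps 1 to $I$, so every choice of codes has $\|\Phi_t\mathcal C_{t-1}-\mathcal C_t\|\ge\sin\theta_t$. Choosing $\theta_t$ with $\sum_t\theta_t^p=\infty$ for all $0<p<2$ proves both claims. ∎
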